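# Phase Transition for Homogeneous Stochastic Block Models with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of communities, one formula gives the conjectured computational threshold of the Stochastic Block Model, whatever the connectivity matrix. It is the Kesten–Stigum (KS) threshold $d\theta_2^2=1$, where $d$ is the average degree and $1\ge|\theta_2|\ge|\theta_3|\ge\cdots$ are the moduli of the eigenvalues of the Markov chain followed by the labels along an edge. The formula is known to fail for the planted partition model with more than $\sqrt n$ communities. We find its replacement for all models whose connectivity matrix has a transitive symmetry group and entries at least a constant fraction of their mean. In sparse graphs, the transition occurs at

$$\max_{j\ge2}\ d\,|\theta_j|^{\min(2,\ \log n/\log j)}=1 .$$

Equivalently, communities become visible when either the KS condition holds, or the label chain needs more steps to mix than the typical distance in the graph.

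1- Below this threshold, low-degree polynomials learn nothing about the labels of two given nodes. The bound extends to all densities.

2- Above it, a polynomial-time path count tests whether two nodes share a community, with constant advantage.

The two results match with the exact constant in sparse graphs. They match up to logarithmic factors at two infinite families of polynomial densities, and at all polynomially small densities when the connection probabilities are comparable.

## 1 Introduction

The *Stochastic Block Model* (SBM) [HLL83] describes a network whose $n$ nodes carry hidden labels $z_1,\dots,z_n\in[K]$. Nodes $i$ and $j$ are joined with probability $P(z_i,z_j)$. We take the labels uniform, and we assume that every row of $P$ has mean $d/n$. Then $T=nP/(dK)$ is the transition matrix of the *label chain*, which describes how the label changes along an edge. Its eigenvalues are $1,\theta_2,\dots,\theta_K$, by decreasing modulus.

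For fixed $K$, Decelle, Krzakala, Moore and Zdeborová [DKMZ11] predicted that efficient non-trivial recovery is possible exactly above the Kesten–Stigum (KS) threshold

$$d\,\theta_2^2=1. \tag{1}$$

The positive side is proved in [Mas14, MNS18, BLM15, AS18]. The negative side is supported by the failure of low-degree polynomials (LDP), for detection [HS17] and for recovery [SW25]. Much of the appeal of (1) is its universality: it does not matter whether the communities are assortative, nested or geometric.

The picture changes when $K\gg\sqrt n$. Consider the *planted partition model* $P(a,b)=q+\lambda\mathbf 1\{a=b\}$, in which all the $\theta_j$ equal some $\theta$. For $K=n^\chi$ with $\chi>1/2$ and bounded $d$, Chin, Mossel, Sohn and Wein [CMSW25] gave an efficient algorithm when $d\theta^{1/\chi}>C\log^2d$, which can be far below (1). Carpentier, Giraud and Verzelen [CGV25] proved an LDP lower bound at every density, matching this level up to powers of $\log n$. They reached it with motif counts at polynomial densities with rational exponent, and asked for the exact location of the transition. The exponent is that of the log-density threshold for one planted dense subgraph [BCC+10].

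These results concern a matrix with a single non-trivial eigenvalue, and their proofs rely on its form. They leave two questions open.

- Q1: What replaces the universal formula (1) when there are many communities and $P$ has a general spectrum?
- Q2: Where exactly is the transition?

### 1.1 Main contributions

We answer both questions for sparse *homogeneous* models, those in which the permutations of $[K]$ preserving $P$ act transitively. This says that all communities play the same role. It covers nested partitions, products of partitions, ring lattices, and all models built on a Cayley graph. In this section, $K\le n^{1-\epsilon}$ and $\min P\ge\epsilon d/n$ for a fixed $\epsilon>0$.

Let $\ell=\log n/\log d$ be the typical distance in a random graph of degree $d$. For $d\le\sqrt n$, define

$$\Lambda=\max\Big\{\sqrt d\,|\theta_2|,\ \Big(\sum_{j\ge2}|\theta_j|^{\ell}\Big)^{1/\ell}\Big\}. \tag{2}$$

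Equation (5) below extends $\Lambda$ to $d>\sqrt n$. For even $k$, we have $\sum_{j\ge2}|\theta_j|^k=\max_{a,b}|KT^k(a,b)-1|$. So the second term of (2) exceeds $1$ when the label chain has not mixed uniformly by time $\ell$. When $\ell\gg\log\log n$,

$$\Lambda=(1+o(1))\max_{j\ge2}\ |\theta_j|\,d^{\max(1/2,\ \log_n j)}, \tag{3}$$

which gives the formula of the abstract. The first $\sqrt n$ eigenvalues face the KS threshold, and each later one faces its own, lower, threshold.

**Contribution 1: Low-degree polynomial lower bound.** Theorem 3 and Lemma 4 make the following precise.

**Theorem 1 (Informal).** *At any density, if $\Lambda^\ell$ and $K/n$ are below a fixed negative power of $D$, then no polynomial of degree $D$ has non-trivial correlation with any function of $(z_1,z_2)$. For bounded $d$ and $\Lambda\le1-\epsilon$, this holds up to degree $n^{\Omega(1)}$.*

**Contribution 2: Recovery above the threshold with path counts.** As in [CGV25], our algorithms test whether two nodes share a community. Corollaries 6 and 7 give the following.

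**Theorem 2 (Informal).** *A polynomial-time test of $z_1=z_2$ has constant advantage in each of these cases.*

1. *$\log d=o(\sqrt{\log n})$ and $\Lambda\ge1+\epsilon$.*
2. *$d\in\{n^{1/2},n^{1/4},n^{1/6},\dots\}\cup\{n^{2/3},n^{3/4},\dots\}$ and $\Lambda\ge\log n$.*

*If the entries of $P$ are comparable and $d\le n^{1-\epsilon}$, then up to logarithmic factors LDP succeed only if the KS condition holds or counting common neighbours succeeds.*

For bounded $d$, the test gives each node a list that contains, on average, a constant fraction of its community. The expected size of the list is $O(n/K_{\rm eff})$, where $K_{\rm eff}=\sum_{j\ge2}|\theta_j/\theta_2|^k$ for some $k=O(\log n)$.

**Examples.** Let $d$ be fixed.

- *Planted partition.* The threshold is $d\theta^{\min(2,1/\chi)}=1$, and $K_{\rm eff}=K-1$. This locates the transition sought in Question 1.9 of [CMSW25], for estimation of the membership matrix. It also answers Question 1 of [CGV25] negatively: for $\chi=3/4$ and large $d$, their candidate $\lambda_c$ is about $1.61$ times the threshold.
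- *Nested partitions.* If level $i$ has $n^{\chi_i}$ classes and eigenvalue $\vartheta_i>0$, then $\Lambda\sim\max_i\vartheta_i\,d^{\max(1/2,\chi_i)}$. An intermediate level can decide the threshold, so $\theta_2$ and $K$ do not determine it.
- *Small worlds.* Let the chain on $\mathbb Z/K\mathbb Z$ make a uniform step in $[-b,b]$ with probability $\theta$, and jump uniformly otherwise. If $K/b=n^\chi$, then $\Lambda\sim\theta d^{\max(1/2,\chi)}$.
- *No assortativity.* Replace the ring by a non-bipartite Ramanujan Cayley graph of fixed degree $\Delta$ on $n^{\chi+o(1)}$ vertices. By Serre's theorem, a constant fraction of its eigenvalues is close to $2\sqrt{\Delta-1}$, so $\Lambda\sim\theta\,\frac{2\sqrt{\Delta-1}}{\Delta}\,d^{\max(1/2,\chi)}$. For $\chi>1/2$ the KS threshold is beaten, although the communities are sparser than the graph.

**Open questions.** At the remaining polynomial densities, our lower bound holds but we have no matching algorithm for general $P$.

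**Question 1.** *Which norm of $P$ gives the threshold at these densities?*

Homogeneity is used in an essential way in Lemma 8 and Proposition 9, and we make no claim without it.

**Question 2.** *What is the threshold for inhomogeneous models?*

### 1.2 Proof technique, insights, and limitation

#### 1.2.1 Low-degree lower bound

We use the dual certificates of Sohn and Wein [SW25], which extend [SW22]. We take from [CGV25] the idea of normalising a motif by its second moment in the planted model. The problem then reduces to bounding, for every motif, its squared signed density divided by its unsigned density. In the planted partition model, both are explicit sums over partitions. For general $P$ there is no such formula, and cancellations matter.

Our main tool is an inequality for motif densities, Lemma 8. Choose a random spanning tree of the motif, and let $x_e$ be the probability that it misses the edge $e$. Then the density is at most the product over the edges of the Schatten norms of order $1/x_e$ of their kernels. With the most evenly spread random tree, an edge behaves as if it lay on a path of real length $1/x_e$. Hence no motif beats the best path of real length.

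For abelian groups, the inequality is a power counting bound of the type in [AB89]. Related bounds for general kernels are in [MS12, Lov11]. The evenly spread tree is the lexicographically optimal base of [Fuj80].

#### 1.2.2 Recovery with path counts

Two nodes of one community are joined by about $d^k\operatorname{tr}(T^k)/n$ paths of length $k$, against $d^k/n$ for a random pair. If the chain has not mixed at time $\ell$, then for $k$ just below $\ell$ the first number is large and the second is at most $1$. Log-convexity of the trace controls the second moment. Return probabilities are used in a similar spirit in [ABS10]. Above the KS threshold, we count centered self-avoiding paths by colour coding [AYZ95], as in [HS17].

Homogeneous latent spaces were studied under KS-type conditions in [EMP22]. For detection in dense graphs, [BB25] ask for a short list of motifs that is optimal for all block models. Corollary 7(ii) is a recovery statement of that kind.

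Our positive results concern pair tests with $P$ known. They do not output the partition, whose finest levels may stay hidden in a nested model. As usual, failure of LDP is evidence of computational hardness and not a proof of it.

### 1.3 Organisation and notation

Appendices A and B state the lower and upper bounds. Appendix C proves the inequality for motif densities, and Appendices D and E prove the lower bound. Appendix F analyses the tests, and Appendix G proves Lemma 4 and (3).

We write $\mathbb E_y$ for the average over a uniform $y\in[K]$. A kernel $W$ on $[K]^2$ acts by $(Wf)(a)=\mathbb E_yW(a,y)f(y)$. Its Schatten norms are $\|W\|_{S_p}$, and $\|W\|_{L^p}$ is its norm as a function on $[K]^2$ with the uniform probability. We set $1/0=\infty$.

## References

- [AB89] F. Avram, L. Brown. A generalized Hölder inequality and a generalized Szegő theorem. *Proc. AMS*, 1989.
- [ABS10] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
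- [AS18] E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *CPAM*, 2018.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- [BB25] K. Bangachev, G. Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.
- [BCC+10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities. STOC 2010.
- [BL76] J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.
- [BLM15] C. Bordenave, M. Lelarge, L. Massoulié. Non-backtracking spectrum of random graphs. FOCS 2015.
- [CGV25] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822; part II, arXiv:2511.21526.
- [CMSW25] B. Chin, E. Mossel, Y. Sohn, A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. COLT 2025.
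- [DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
- [EMP22] R. Eldan, D. Mikulincer, H. Pieters. Community detection and percolation of information in a geometric setting. *Combin. Probab. Comput.*, 2022.
- [Fuj80] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.
- [HLL83] P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.
- [HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples. FOCS 2017.
- [Lov11] L. Lovász. Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture. *Electron. J. Combin.*, 2011.
- [Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC 2014.
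- [MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- [MS12] J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- [SW25] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

## Appendix A. Low-degree lower bound

### A.1 Setting

Let $2\le K\le n$, and let $P\in[0,1)^{K\times K}$ be symmetric and non-constant. Let $\Gamma$ be the group of permutations $\tau$ of $[K]$ with $P(\tau a,\tau b)=P(a,b)$ for all $a,b$. **We assume throughout that $\Gamma$ is transitive.** A function of several labels, or a law on them, is *invariant* if it is unchanged when one $\tau\in\Gamma$ is applied to all the labels. Under an invariant law, each label is uniform. An invariant function of one label is constant.

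Under $\mathbb P$, the labels $z_i$ are i.i.d. uniform. Given the labels, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with parameters $P(z_i,z_j)$. Let $\rho$ be the mean entry of $P$ and $d=n\rho$, and assume $1<d\le n/2$. Set

$$h=P/\rho,\qquad w=h-1,\qquad \delta=\min h,\qquad \bar d=\frac d{1-\max P},\qquad Y_{ij}=A_{ij}-\rho .$$

The kernel $h$ acts as $T$. We write $h_k$ and $w_k=h_k-1$ for the kernels of the $k$-th operator powers of $h$ and $w$. Define

$$Z(u)=\sum_{j=2}^K|\theta_j|^u,\qquad 
\sigma(u)=\begin{cases}\|w\|_{S_u}=Z(u)^{1/u},&2\le u\le\infty,\\ \|w\|_{L^{u/(u-1)}},&1\le u\le2,\end{cases}\tag{4}$$

with $Z(0)=K-1$ and $\sigma(\infty)=|\theta_2|$. The two expressions agree at $u=2$, and $\sigma$ is non-increasing. With $\ell=\log n/\log d$, let

$$\Lambda=\max\Big\{\sqrt d\,|\theta_2|,\ \ \sigma(\ell),\ \ \mathbf 1\{d>\sqrt n\}\,(d^2/n)^{1/4}\sigma(2)\Big\}.\tag{5}$$

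For a law $\mu$ on $[K]^2$, let $\mathbb P_\mu$ be the model in which $(z_1,z_2)\sim\mu$. Define

$$\mathrm{Adv}^2_{\le D}=\sup_{\mu,\mu'}\ \sup_{\deg f\le D}\ \frac{(\mathbb E_\mu f(A)-\mathbb E_{\mu'}f(A))^2}{\mathbb E_\mu f(A)^2+\mathbb E_{\mu'}f(A)^2}.$$

Averaging over independent point masses $\mu,\mu'$ gives $\operatorname{var}(\mathbb E[f\mid z_1,z_2])\le\mathrm{Adv}^2_{\le D}\,\mathbb Ef^2$. Hence every centered $x=x(z_1,z_2)$ satisfies

$$\mathbb E[xf]^2\le \mathrm{Adv}^2_{\le D}\ \mathbb E[x^2]\ \mathbb E[f^2].$$

So $\mathrm{Adv}_{\le D}=o(1)$ rules out both pair testing and estimation. In particular, it rules out estimation of the membership variable $x_{12}=\mathbf 1\{z_1=z_2\}-1/K$ used in [CMSW25, CGV25].

### A.2 Low-degree lower bound

For real $u\ge1$, let

$$\mathsf S(u)=\frac{\bar d^{\,u}}n\min\{\sigma(u)^u,\sigma(u)^{2u}\},\qquad \mathsf S_*=\sup_{u\ge1}\mathsf S(u).$$

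One can read $\mathsf S(u)$ as the signal-to-noise ratio of a path of length $u$.

**Theorem 3.** *If $\delta>0$, then for every $D\ge1$,*

$$\mathrm{Adv}^2_{\le D}\le32\,\delta^{-6}\,(D+1)^{15}\ \mathsf S_* .$$

**Lemma 4.** *Let $\bar\Lambda=\Lambda/(1-\max P)$.*

*(i) If $\bar\Lambda\le1$, then $\mathsf S_*\le\max\{K/n,\ \bar\Lambda^\ell\}$.*

*(ii) If $\bar d\theta_2^2\le1$, then $\mathsf S_*\le\max\{\bar d\,\|w\|_{L^\infty}^2,\ \bar d^{\,2}Z(2)^2\}/n$.*

**Remark.** In the planted partition model, $\sigma(u)\le K^{1/u}\theta$ by (15) below. With $r=u/(u-1)$, this gives

$$\mathsf S(u)\le(1-\max P)^{-u}\min\Big\{\frac{n\lambda^r}K,\ \frac{n\lambda^{2r}}{K^2q^r}\Big\}^{u-1}.$$

So the supremum over $u$ extends the supremum over $r$ that defines $\lambda_c$ in [CGV25].

## Appendix B. Community recovery above the threshold

Let $\mathbb P_{12}=\mathbb P(\cdot\mid z_1=z_2)$. A *test* is a randomised polynomial-time function of $A$ with values in $\{0,1\}$. Its *power* and *level* are its acceptance probabilities under $\mathbb P_{12}$ and $\mathbb P$. It *succeeds* if power minus level is bounded below by a positive constant. Let $K_{\rm eff}(k)=Z(k)/|\theta_2|^k$, which is non-increasing in $k$.

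**Theorem 5.** *Fix $\epsilon\in(0,1)$ and integers $m\ge2$, $r\ge3$. Let $K\le n^{1-\epsilon}$ and let $n$ be large. The constants $c,C>0$ depend only on $\epsilon,m,r$.*

*(a) If $d\theta_2^2\ge1+\epsilon$, some test succeeds with level at most $C/K_{\rm eff}(k)$, for some $k\le C\log n$.*

*(b) If $d^kZ(k)\ge n$ for an even $k\le\epsilon^{-1}\log n$, some test has power at least $c$ and level at most*

$$\min\Big\{\frac2{Z(k)},\ \frac C{K_{\rm eff}(k)}+\frac C{Z(k)^m}\Big\}.$$

*(c) If $d^2\min\{Z(2),Z(2)^2\}\ge n$, some test succeeds.*

*(d) If $\rho\ge n^{-1/r}$ and $\|w\|_{L^r}\ge\log n$, some test has power $1-o(1)$ and level $o(1)$.*

*Moreover, $\mathrm{Adv}_{\le C\log n}\ge c$ in cases (a) and (c), and in case (b) if $Z(k)\ge1$.*

In the two corollaries, $\epsilon\in(0,1)$ is fixed, $n\to\infty$, $K\le n^{1-\epsilon}$ and $\delta\ge\epsilon$.

**Corollary 6 (Sharp threshold).** *Assume that $\log d=o(\sqrt{\log n})$.*

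1. *If $\Lambda\le1-\epsilon$, then $\mathrm{Adv}_{\le D}\to0$ for $D\le\min\{n,e^\ell\}^{c}$, where $c=c(\epsilon)>0$.*
2. *If $\Lambda\ge1+\epsilon$, then some test succeeds and $\mathrm{Adv}_{\le C\log n}\ge c$. For bounded $d$, the level can be made $O(1/K_{\rm eff}(k))$ with $k=O(\log n)$.*

*Proof.* We have $\max P\le dK/n\to0$ and $\ell\to\infty$. So part 1 follows from Theorem 3 and Lemma 4(i).

For part 2, apply Theorem 5(a) if $\sqrt d|\theta_2|\ge1+\epsilon$. Otherwise $\sigma(\ell)\ge1+\epsilon$. Then $(1+\epsilon)^\ell\le K$, so $\ell\le2\epsilon^{-1}\log n$. Let $k$ be the largest even integer not exceeding $\ell$. Since $\ell/\log d\to\infty$,

$$Z(k)\ge(1+\epsilon)^{\ell-2}\ge d^2\ge n/d^k .$$

Theorem 5(b) applies with $\epsilon/2$, and the level tends to $0$. If $d$ is bounded, then $Z(k)\ge n^{\Omega(1)}$, and we fix $m$ such that $Z(k)^m\ge n$. ∎

In the planted partition model with bounded $d$, the resulting test $\psi$ has $\mathbb E[\psi x_{12}]\ge c/K$ and $\mathbb E\psi^2\le C/K$. It therefore has constant correlation with $x_{12}$.

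**Corollary 7 (Denser graphs).** *Let $D\to\infty$ with $D\le n^{\epsilon/16}$.*

*(i) Let $\max P\le1/2$, and fix $\ell\in\{2,4,6,\dots\}\cup\{\frac32,\frac43,\dots\}$. If $\Lambda\le D^{-16}$, then $\mathrm{Adv}_{\le D}\to0$. If $\Lambda\ge\log n$, some test succeeds.*

*(ii) Let $h\le1/\epsilon$ and $d\le n^{1-\epsilon}$. If $d\theta_2^2\le1-\epsilon$ and $d^2Z(2)^2\le nD^{-16}$, then $\mathrm{Adv}_{\le D}\to0$. If $d\theta_2^2\ge1+\epsilon$ or $d^2Z(2)^2\ge n/\epsilon$, some test succeeds.*

*Proof.* The lower bounds follow from Theorem 3 and Lemma 4.

In (i), the first term of (5) is handled by Theorem 5(a). The second is handled by (b) with $k=\ell$, or by (d) with $r=\ell/(\ell-1)$. If the third is at least $1$, then $d^2Z(2)^2\ge n$ and $d^2Z(2)\ge d\sqrt n\ge n$, so (c) applies.

In (ii), $Z(2)=\|h\|_{L^2}^2-1\le1/\epsilon$, so (a) or (c) applies. ∎

## Appendix C. An inequality for motif densities

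A *spectral kernel* is a complex linear combination of the constant kernel and of the projections onto the eigenspaces of $T$ in the orthogonal complement of the constants. Spectral kernels are symmetric and invariant. Given such a kernel $W$, take square roots of its eigenvalues to get a spectral kernel $Q$. All rows of $Q$ have the same norm, so

$$W(a,b)=\mathbb E_y\,Q(a,y)Q(b,y),\qquad \mathbb E_y|Q(a,y)|^2=\|W\|_{S_1}.\tag{6}$$

In particular $|W(a,b)|\le\|W\|_{S_1}$. Invariance also gives $W(a,a)=\operatorname{tr}W$.

A *network* consists of:

- a finite vertex set partitioned into *blocks* $B$, whose label vectors $z_B$ are independent and have invariant laws;
- invariant functions $\varphi_B(z_B)$ with $|\varphi_B|\le1$;
- a multiset $E$ of edges $e=\{e^-,e^+\}$, loops allowed, each carrying a spectral kernel $W_e$.

Let $G$ be the multigraph that $E$ induces on the blocks. The *value* of the network is

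$$I=\mathbb E\Big[\prod_B\varphi_B(z_B)\prod_{e\in E}W_e(z_{e^-},z_{e^+})\Big].$$

**Contraction.** For $F\subseteq E$, let $\Omega_F=\mathbb E\prod_{e\in F}|W_e|$. If $\Omega_F=0$, then $I=0$. Otherwise, tilt the law of the labels by $\prod_{e\in F}|W_e|/\Omega_F$, merge the blocks connected by $F$, and absorb the phases of the $W_e$, $e\in F$, into the functions $\varphi$. The new blocks are independent and have invariant laws. We obtain a network with graph $G/F$ and value $I_{/F}$, and

$$I=\Omega_F\,I_{/F}.\tag{7}$$

Let $\mathcal T$ be a random maximal forest of $G$, and let $x_e=\Pr(e\notin\mathcal T)$. Call $F\subseteq E$ *tight* if $\mathcal T\cap F$ is almost surely a maximal forest of $F$. In that case $\mathcal T\setminus F$ is a maximal forest of $G/F$. The empty set is always tight.

**Lemma 8.** *For every tight set $F$,*

$$|I|\le\prod_{e\in F}\|W_e\|_{L^{1/(1-x_e)}}\ \prod_{e\notin F}\|W_e\|_{S_{1/x_e}} .$$

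*Proof.* **Step 1: $F=\emptyset$ and $\mathcal T$ deterministic.** We must show that

$$|I|\le\prod_{e\in\mathcal T}\|W_e\|_{S_\infty}\prod_{e\notin\mathcal T}\|W_e\|_{S_1}.$$

By independence we may assume that $G$ is connected, and we root $\mathcal T$. For each $e\notin\mathcal T$, use (6) to introduce a uniform variable $y_e$ and two factors $Q_e(z_{e^\pm},y_e)$. Attach each of these factors to the block of its vertex. Give it cost $\|W_e\|_{S_1}^{1/2}$, and give a tree edge cost $\|W_e\|_{S_\infty}$.

Let $B$ be a non-root block, and let $e$ be the edge to its parent. Consider the product of $W_e$ and of all the factors in the subtree rooted at $B$, and let $C_B$ be the product of their costs. Let $\Phi_B(a,y)$ be its expectation given two things: the label $a$ of the parent endpoint of $e$, and the variables $y=(y_{e'})$ of the non-tree edges with exactly one end in the subtree. We claim that

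$$\|\Phi_B(a,\cdot)\|_{L^2}\le C_B\qquad\text{for every }a .$$

Assume the claim for the children of $B$, and fix $z_B$. The functions $\Phi_{B'}$ of the children and the factors $Q$ attached to $B$ are then functions of $y$-variables. Each variable occurs in at most two of them. Multiply them one at a time, averaging out each variable that occurs twice. By Cauchy–Schwarz, the $L^2$ norm of the result is at most the product of their norms.

Now multiply by $\varphi_B$, and average over $z_B$ given the label $b$ of the endpoint of $e$ in $B$. This yields a function $\Psi(b,y)$ with $\|W_e\|_{S_\infty}\|\Psi(b,\cdot)\|_{L^2}\le C_B$ for all $b$. Since $\Phi_B(a,y)=\mathbb E_bW_e(a,b)\Psi(b,y)$, we get

$$\mathbb E_a\|\Phi_B(a,\cdot)\|_{L^2}^2\le C_B^2 .$$

The function $\Phi_B$ is invariant, so $\|\Phi_B(a,\cdot)\|_{L^2}$ does not depend on $a$. This proves the claim. At the root, the same multiplication leaves no $y$-variable, and gives the bound on $|I|$.

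**Step 2: $F=\emptyset$ and $\mathcal T$ random.** The value $I$ is multilinear in the coefficients of the spectral kernels $W_e$. Schatten norms are weighted $\ell^p$ norms of these coefficients, the weights being the multiplicities. By the multilinear Riesz–Thorin theorem [BL76], the norm of a complex multilinear form on $\prod_e\ell^{1/x_e}$ is a log-convex function of $x\in[0,1]^E$. By Step 1, this norm is at most $1$ at each point $\mathbf 1_{E\setminus\mathcal T}$. So it is at most $1$ at their mean.

**Step 3: general $F$.** Step 2 applied to $G/F$ gives $|I_{/F}|\le\prod_{e\notin F}\|W_e\|_{S_{1/x_e}}$. By (7), it remains to bound $\Omega_F$.

Bound the factors with $x_e=1$ by their maxima. For the other $e\in F$, set $g_e=|W_e|^{1/(1-x_e)}$. The product of these other factors equals

$$\prod_{\mathcal T_0}\Big(\prod_{e\in\mathcal T_0\cap F}g_e\Big)^{\Pr(\mathcal T=\mathcal T_0)} .$$

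Each $g_e$ is invariant, so all its rows have the same mean. Removing leaf blocks one at a time shows that $\mathbb E\prod_{e\in\mathcal T_0\cap F}g_e=\prod_{e\in\mathcal T_0\cap F}\|g_e\|_{L^1}$. Hölder's inequality now gives $\Omega_F\le\prod_{e\in F}\|W_e\|_{L^{1/(1-x_e)}}$. ∎

## Appendix D. Proof of Theorem 3

We may assume that $\mathsf S_*<\infty$. Set $M=8\delta^{-6}n\mathsf S_*$. For a set $\gamma$ of pairs of nodes, let $V(\gamma)$ be its vertex set, and write $Y^\gamma$, $h^\gamma$, $w^\gamma$ for the products over $ij\in\gamma$ of $Y_{ij}$, $h(z_i,z_j)$, $w(z_i,z_j)$.

Given a set $R$ of nodes, a *link* of $\gamma$ is a maximal path, possibly closed, whose interior vertices lie outside $R$ and have degree $2$. The next proposition is proved in Appendix E.

**Proposition 9.** *Let $\gamma$ and $R$ be non-empty. Suppose that the graph $(V(\gamma)\cup R,\gamma)$ becomes connected when $R$ is contracted to a point, and that all vertices of $V(\gamma)\setminus R$ have degree at least $2$. Let $t=|\gamma|-|V(\gamma)\setminus R|$. Then $t\ge1$, and $\gamma$ has at most $3t$ links. If $z_R$ has an invariant law, and the other labels are independent and uniform, then*

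$$\bar d^{\,|\gamma|}\ \mathbb E[w^\gamma]^2\le M^t\ \mathbb E[h^\gamma].$$

**Step 1: A dual certificate.** Averaging $\mu$ over $\Gamma$ does not change the law of $A$, so we may take $\mu$ and $\mu'$ invariant. In this appendix, $\mathbb E$ refers to the following mixture: draw a uniform sign $\omega$, then use $\mathbb P_\mu$ if $\omega=1$ and $\mathbb P_{\mu'}$ otherwise.

Let

$$U_\alpha=\prod_{ij\in\alpha}\frac{A_{ij}-P(z_i,z_j)}{1-P(z_i,z_j)} .$$

Conditioning on the labels shows that the $U_\alpha$ are orthogonal, and that

$$\mathbb EU_\alpha^2\le(\bar d/n)^{|\alpha|}\,\mathbb Eh^\alpha,\qquad \mathbb E[U_\alpha Y^\beta]=\mathbf 1\{\alpha\subseteq\beta\}\,\rho^{|\beta|}\,\mathbb E[h^\alpha w^{\beta\setminus\alpha}].$$

Also $\mathbb E[\omega Y^\beta]=\rho^{|\beta|}\mathbb E[\omega w^\beta]$. As $\mathbb Eh^\beta>0$, the triangular system

$$\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\mathbb E[h^\alpha w^{\beta\setminus\alpha}]=\mathbb E[\omega w^\beta],\qquad|\beta|\le D,\tag{8}$$

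has a unique solution. The $Y^\beta$ with $|\beta|\le D$ span the polynomials of degree at most $D$. So $\xi=\sum_\alpha\kappa_\alpha U_\alpha$ satisfies $\mathbb E[\xi f]=\mathbb E[\omega f]$ for all such polynomials $f$. By Cauchy–Schwarz,

$$(\mathbb E_\mu f-\mathbb E_{\mu'}f)^2\le2\,\mathbb E[\xi^2]\,(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2).\tag{9}$$

**Step 2: The support of $\kappa$.** Call $\beta$ *admissible* if it is connected, contains $1$ and $2$, and has no leaf outside $\{1,2\}$. We show by induction on $|\beta|$ that $\kappa_\beta=0$ for all other $\beta$.

Suppose first that $\beta$ does not connect $1$ to $2$. Then $\mathbb E[w^\beta\mid z_1,z_2]$ is a product of invariant functions of one label, so it is constant. The right side of (8) vanishes, and $\beta$ has no admissible subset. Hence $\kappa_\beta=0$.

Otherwise, write $\beta=\beta_1\sqcup\beta_2$, where $\beta_2$ is a component avoiding $\{1,2\}$, or the edge at a leaf outside $\{1,2\}$. Every admissible subset of $\beta$ lies in $\beta_1$. Apart from the term $\kappa_\beta\mathbb Eh^\beta$, equation (8) for $\beta$ is therefore equation (8) for $\beta_1$ multiplied by $\mathbb Ew^{\beta_2}$. Again $\kappa_\beta=0$.

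**Step 3: The size of $\kappa$.** For admissible $\beta$, set

$$t(\beta)=|\beta|-|V(\beta)|+2,\qquad s_\beta=|\kappa_\beta|\,\big(\bar d^{\,|\beta|}\,\mathbb Eh^\beta\big)^{1/2}.$$

Apply Proposition 9 to $\beta$ with $R=\{1,2\}$, under $\mu$ and under $\mu'$. This gives $t(\beta)\ge1$ and, by convexity,

$$\bar d^{\,|\beta|}\,\mathbb E[\omega w^\beta]^2\le M^{t(\beta)}\,\mathbb Eh^\beta .$$

For admissible $\alpha\subsetneq\beta$, apply it to $\beta\setminus\alpha$ with $R=V(\alpha)$, the law of $z_R$ being tilted by $h^\alpha/\mathbb Eh^\alpha$. This law is invariant. We get $t(\alpha)<t(\beta)$ and

$$\bar d^{\,|\beta\setminus\alpha|}\,\mathbb E[h^\alpha w^{\beta\setminus\alpha}]^2\le M^{t(\beta)-t(\alpha)}\,\mathbb Eh^\alpha\,\mathbb Eh^\beta .$$

Inserting these two bounds into (8) yields

$$s_\beta M^{-t(\beta)/2}\le1+\sum_{\alpha\subsetneq\beta\text{ admissible}}s_\alpha M^{-t(\alpha)/2}.$$

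So $s_\beta M^{-t(\beta)/2}$ is at most the number of increasing chains of admissible sets ending at $\beta$. Write $t=t(\beta)\le D$. Such a chain has at most $t$ terms. Each term is a union of links of $\beta$, for $R=\{1,2\}$, because it has no leaf outside $R$. The chain is determined by the first term in which each link appears. Hence there are at most $t^{3t}$ chains, and $s_\beta^2\le D^{6t}M^t$.

**Step 4: Conclusion.** Up to renaming the nodes other than $1$ and $2$, an admissible $\beta$ with $t(\beta)=t$ is described by a list of $3t$ triples. A triple gives the two endpoints of a link, among $D+1$ names, and its length in $\{0,\dots,D\}$, with length $0$ used for padding. So there are at most $(D+1)^{9t}$ shapes. Each has at most $n^{|\beta|-t}$ copies. Therefore

$$\mathbb E\xi^2\le\sum_\beta s_\beta^2\,n^{-|\beta|}\le\sum_{t\ge1}\eta^t,\qquad\eta=\frac{(D+1)^{15}M}n .$$

If $\eta\le1/2$, then (9) gives $\mathrm{Adv}^2_{\le D}\le4\eta$. If $\eta>1/2$, the same bound holds because $\mathrm{Adv}^2_{\le D}\le2$. ∎

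## Appendix E. Proof of Proposition 9

Let $E$ be the set of links, and let $k_e$ be the length of the link $e$. Let $v$ be the number of vertices outside $R$ with degree at least $3$. Then $t=|E|-v$. Counting link ends gives $2|E|\ge3v+1$. Hence $|E|\le3t-1$, and in particular $t\ge1$.

Average over the interior labels of the links. Then $\mathbb Ew^\gamma$ and $\mathbb Eh^\gamma$ become the values of networks with kernels $w_{k_e}$ and $h_{k_e}$. The blocks are $R$ and the $v$ branching vertices. The graph $G$ is connected, and each of its spanning trees misses exactly $t$ edges.

**An evenly spread tree.** Choose the law of a spanning tree $\mathcal T$ that minimises $\sum_ex_e^2/k_e$, and set $u_e=k_e/x_e\in[k_e,\infty]$. Call $F\subseteq E$ a *level set* if $u_e<u_{e'}$ for all $e\in F$ and $e'\notin F$.

Every level set is tight. If not, some tree $\mathcal T_0$ of positive probability misses an edge $e\in F$ whose fundamental cycle contains an edge $e'\notin F$. Move a small mass from $\mathcal T_0$ to $\mathcal T_0+e-e'$. The objective changes at rate $2(1/u_{e'}-1/u_e)<0$, a contradiction.

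We use the two level sets

$$F_1=\{e:u_e<2\},\qquad F=\{e:\sigma(u_e)>1\}.$$

One contains the other. So $F_1\cap F$ is tight in the graph $F$, and $F_1\setminus F$ is tight in $G/F$.

Set $\nu_e=\sigma(u_e)^{k_e}$. If $e\in F_1$, then $k_e=1$ and $\|w\|_{L^{1/(1-x_e)}}=\nu_e$. If $e\notin F_1$, then $\|w_{k_e}\|_{S_{1/x_e}}=\nu_e$. In both cases, the same norm of $h_{k_e}=1+w_{k_e}$ is at most $1+\nu_e$. For $e\in F$, this is at most $2\nu_e$.

**The dense part.** Let $H=\mathbb E\prod_{e\in F}h_{k_e}$. Lemma 8 on the graph $F$, with tight set $F_1\cap F$, gives

$$H\le\prod_{e\in F}2\nu_e.\tag{10}$$

Since $h_k\ge\delta$ pointwise for every $k\ge1$, we also have

$$\mathbb Eh^\gamma\ge\delta^{|E\setminus F|}H.\tag{11}$$

**The sparse part.** We have $|w_k|\le\max(h_k,1)\le h_k/\delta$. Contract $F$ using (7), and apply Lemma 8 on $G/F$ with tight set $F_1\setminus F$. This gives

$$|\mathbb Ew^\gamma|\le\delta^{-|F|}\,H\prod_{e\notin F}\nu_e.\tag{12}$$

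**Conclusion.** By (10), (11) and (12),

$$\bar d^{\,|\gamma|}\,\frac{\mathbb E[w^\gamma]^2}{\mathbb Eh^\gamma}\le(2\delta^{-2})^{|E|}\prod_{e\in E}\bar d^{\,k_e}\min\{\nu_e,\nu_e^2\}.$$

If $x_e>0$, the factor indexed by $e$ equals $(n\mathsf S(u_e))^{x_e}$. If $x_e=0$, it equals $(\bar d\theta_2^2)^{k_e}$. The latter is at most $1$, because $(\bar d\theta_2^2)^u\le n\mathsf S_*<\infty$ for all $u\ge1$. Since $\sum_ex_e=t$ and $|E|\le3t$, the right side is at most $(8\delta^{-6}n\mathsf S_*)^t=M^t$. ∎

## Appendix F. Expectation and variance of path counts: proof of Theorem 5

### F.1 Preliminaries

Here a *path* is a self-avoiding path of length $k\ge2$ from node $1$ to node $2$. An *$m$-bundle* is an $m$-tuple of paths with disjoint interiors.

Given a bundle $H$, cut a path $\pi$ at its visits to $V(H)$. The pieces that are not single edges of $H$ are the *ears* of $\pi$.

**Lemma 10.** *The number of paths with $s\ge1$ ears, of total length $J=k-i$, is at most*

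$$m^2(i+1)^2\,(m^2k^3)^{s-1}\,n^{J-s}.$$

*Proof.* Removing the ears leaves $s+1$ segments in $H$, some of which may be single vertices. The first and the last have at most $m(i+1)$ choices each. Each other segment avoids $\{1,2\}$, so it is determined by its ordered endpoints. The ear lengths have at most $k^{s-1}$ choices, and the ears have $J-s$ interior vertices. ∎

Let $\bar Z=1+Z$. Both $Z$ and $\bar Z$ are log-convex on $[0,\infty)$. If $j_1+\dots+j_s=J$, Chebyshev's sum inequality gives

$$\prod_lZ(j_l)\le K^{s-1}Z(J),\qquad\prod_l\bar Z(j_l)\le K^{s-1}\bar Z(J).\tag{13}$$

**Computation.** Let $X$ be $A$ or $Y$, and let $N=\sum_HX^H$, summed over the $m$-bundles. Colour the nodes other than $1,2$ at random with $v=m(k-1)$ colours. A given bundle receives distinct colours with probability $v!/v^v\ge e^{-v}$. The sum over these bundles is computed in time $2^{O(v)}n^{O(1)}$, by dynamic programming over sets of colours [AYZ95].

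Divide this sum by $v!/v^v$, and average over $\lceil e^v\rceil$ independent colourings. We get $\hat N=\sum_H\zeta_HX^H$, where the $\zeta_H\ge0$ are independent of the model, $\mathbb E\zeta_H=1$ and $\mathbb E\zeta_H^2\le2$. So under both $\mathbb P$ and $\mathbb P_{12}$,

$$\mathbb E\hat N=\mathbb EN,\qquad \mathbb E\hat N^2\le2\sum_{H,H'}\big|\mathbb E[X^HX^{H'}]\big|.\tag{14}$$

The running time is polynomial when $mk=O(\log n)$.

**From moments to tests.** Suppose that $\mathbb E_{12}\hat N=\nu>0$ and $\mathbb E\hat N=0$. Suppose also that $\mathbb E_{12}\hat N^2\le C_0\nu^2$ and $\mathbb E\hat N^2\le C_0\nu^2/L$, with $L\ge1$.

The test $\hat N\ge\nu/2$ has power at least $1/(4C_0)$ by the Paley–Zygmund inequality, and level at most $4C_0/L$. It succeeds if $L\ge32C_0^2$.

For smaller $L$, let $\phi$ be the projection onto $[-1,1]$, and accept with probability $\frac12+\frac12\phi(\hat N/(C_0\nu))$. Since $|\phi(y)-y|\le y^2/4$, power minus level is at least $1/(4C_0)$. In both cases a test succeeds with level $O(1/L)$.

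### F.2 Centered paths: cases (a) and (c)

Let $k$ be the smallest even integer with $(1+\epsilon)^k\ge n^3$, and let $N=\sum_\pi Y^\pi$. Then $\mathbb EN=0$. As $w_k(a,a)=Z(k)$,

$$\nu=\mathbb E_{12}N=(1-o(1))\,d^kZ(k)/n .$$

The function $\psi(j)=d^jZ(j)^2$ is log-convex, with $\psi(0)\le n^2$ and $\psi(k)\ge n^3$. Hence $\psi(k-i)\le n^{-i/k}\psi(k)$. Note that $\nu^2\sim d^k\psi(k)/n^2\ge nd^k$.

We have $\mathbb E[Y_{ij}^2\mid z]=\rho\,g(z_i,z_j)$, where $g=(1-\rho)+(1-2\rho)w$ is a spectral kernel with $\|g\|_{S_\infty}\le1$. So the diagonal terms in (14) sum to at most $d^kK/n$ under $\mathbb P_{12}$, and to at most $d^k/n$ under $\mathbb P$. These are at most $\nu^2$ and $\nu^2/K$ respectively.

Now let $\pi'$ have $s\ge1$ ears with respect to $\pi$, of lengths $j_1,\dots,j_s$ and total length $J=k-i$. Average over the interior labels of the ears. Then $\mathbb E[Y^\pi Y^{\pi'}]$ equals $\rho^{k+J}$ times the value of a network on $V(\pi)$. Its kernels are $g$ on the $i$ shared edges, $w$ on the other $J$ edges of $\pi$, and $w_{j_l}$ on the ears.

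Under $\mathbb P_{12}$, the set $\{1,2\}$ is one block, and $\pi$ becomes a cycle. Take for $\mathcal T$ this cycle minus a uniformly chosen unshared edge. Lemma 8 with $F=\emptyset$, and then (13), give

$$|\mathbb E_{12}[Y^\pi Y^{\pi'}]|\le\rho^{k+J}Z(J)\prod_lZ(j_l)\le\rho^{k+J}K^{s-1}Z(J)^2 .$$

Under $\mathbb P$, take $\mathcal T=\pi$. One factor $Z(J)$ is then replaced by $|\theta_2|^J\le Z(J)/K_{\rm eff}(k)$.

By Lemma 10, the off-diagonal terms under $\mathbb P_{12}$ sum to at most

$$\frac{d^k\psi(k)}{n^2}\sum_{i\ge0}(i+1)^2n^{-i/k}\sum_{s\ge1}\Big(\frac{k^3K}n\Big)^{s-1}\le C\nu^2,$$

because $k=O(\log n)$ and $K\le n^{1-\epsilon}$. Under $\mathbb P$, they sum to at most $C\nu^2/K_{\rm eff}(k)$. Section F.1 gives (a). The same bounds for the polynomial $N$ give $\mathrm{Adv}_{\le k}\ge c$.

For (c), let $N=\sum_{j\ge3}Y_{1j}Y_{2j}$. Then $\mathbb EN=0$ and $\nu=\mathbb E_{12}N=(n-2)\rho^2Z(2)$. Given $(z_1,z_2)$, the terms are independent. By (6), each has mean at most $\rho^2Z(2)$ in modulus and second moment at most $\rho^2\bar Z(2)$. So under both laws,

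$$\mathbb EN^2\le\nu^2+n\rho^2\bar Z(2).$$

The hypothesis gives $\bar Z(2)\le2n\rho^2Z(2)^2$, so the right side is $O(\nu^2)$. We conclude as before, with $L=1$.

### F.3 Bundles: case (b)

Let $N=\sum_HA^H$ count the $m$-bundles in the graph, and let $f(j)=d^j\bar Z(j)/n$. As $k$ is even, $h_k(a,a)=\bar Z(k)$. Therefore

$$\nu=\mathbb E_{12}N=(1-o(1))f(k)^m,\qquad \frac{\mathbb EN}\nu=\frac{\mathbb E[h_k(z_1,z_2)^m]}{\bar Z(k)^m}.$$

The function $f$ is log-convex, with $f(0)\le n^{-\epsilon}$ and $f(k)\ge1$. Hence $f(k-i)\le e^{-\epsilon^2i}f(k)$.

**Second moment.** Fix a bundle $H$, and condition on its labels and on $A^H=1$. The ears of the $m$ paths of another bundle are then present independently. By (6), an ear of length $j$ is present with probability at most $\rho^j\bar Z(j)$. Sum the product of these bounds over all choices of one path. By Lemma 10 and (13), the result is at most

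$$m+\sum_{i=0}^{k-1}\sum_{s\ge1}m^2(i+1)^2\Big(\frac{m^2k^3K}n\Big)^{s-1}f(k-i)\le Cf(k).$$

So $\mathbb EN^2\le(Cf(k))^m\,\mathbb EN$ under both laws. By (14) and the Paley–Zygmund inequality, the test $\hat N\ge\nu/2$ has power at least $c$. By Markov's inequality, its level is at most $2\,\mathbb EN/\nu$.

**Level.** The kernel $h_k$ has mean $1$ and values in $[0,\bar Z(k)]$. Hence $\mathbb EN/\nu\le1/\bar Z(k)$. This gives the first bound on the level. It also gives $\mathrm{Adv}_{\le mk}\ge c$ when $Z(k)\ge1$.

For the second bound, apply Lemma 8 to two vertices joined by $m$ parallel edges, with $x_e=1-1/m$:

$$\mathbb E[h_k(z_1,z_2)^m]\le\bar Z\Big(\frac{km}{m-1}\Big)^{m-1}\le\Big(1+Z(k)|\theta_2|^{\frac k{m-1}}\Big)^{m-1}\le2^m\big(1+Z(k)^{m-1}|\theta_2|^k\big).$$

Dividing by $Z(k)^m$ completes the proof of (b).

### F.4 Common neighbours of $r$ nodes: case (d)

Let $b=\|h\|_{L^r}^r$ and $\nu=n\rho^rb$. Both are at least $(\log n-1)^3$. The test accepts if some set $R\supseteq\{1,2\}$ of $r$ nodes has at least $\nu/4$ common neighbours.

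With probability $1-o(1)$, all communities have between $3n/(4K)$ and $2n/K$ nodes. Given such labels, the number of common neighbours of $R$ is a sum of independent Bernoulli variables. Its mean is within a factor $2$ of $n\rho^r\,\mathbb E_y\prod_{i\in R}h(z_i,y)$.

Under $\mathbb P_{12}$, choose $R$ inside the community of node $1$. The mean is then at least $\nu/2$, and Chernoff's bound gives power $1-o(1)$.

Under $\mathbb P$, let $X=\mathbb E_y[(h(z_1,y)h(z_2,y))^{r/2}]$. Interpolating between $\|h\|_{L^1}=1$ and $\|h\|_{L^r}$ gives

$$\mathbb EX=\|h\|_{L^{r/2}}^r\le b^{(r-2)/(r-1)}=o(b).$$

So $X\le4^{-r}b$ with probability $1-o(1)$. On this event, Hölder's inequality gives, for every $R$,

$$\mathbb E_y\prod_{i\in R}h(z_i,y)\le X^{2/r}\,b^{1-2/r}\le b/16 .$$

All the means are then at most $\nu/8$. By Chernoff's bound, the test accepts with conditional probability at most $n^{r-2}e^{-\nu/24}=o(1)$. ∎

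## Appendix G. Proof of Lemma 4 and of (3)

By Hölder's inequality, $\log\sigma(u)$ is a convex function of $1/u$ on each of $[0,\frac12]$ and $[\frac12,1]$. Moreover,

$$u\mapsto K^{-1/u}\sigma(u)\quad\text{is non-decreasing.}\tag{15}$$

Indeed, for $u\ge2$ this is the power mean $(K^{-1}\sum_{j\ge2}|\theta_j|^u)^{1/u}$. For $u\le2$, it is $K^{-1}$ times the unnormalised $\ell^{u/(u-1)}$ norm of one row of $w$.

**(i)** By convexity, the maximum of $\sqrt d\,n^{-1/(2u)}\sigma(u)$ over $u\in[\ell,\infty]$ is attained at $\ell$, at $\infty$, or at $2$ if $\ell<2$. So this maximum is $\Lambda$. For $u\ge\ell$, it follows that

$$\mathsf S(u)\le\bar\Lambda^{2u}\le\bar\Lambda^\ell .$$

For $1\le u\le\ell$, (15) gives $\sigma(u)^u\le K^{1-u/\ell}\Lambda^u$. Since $d^u=n^{u/\ell}$,

$$\mathsf S(u)\le(K/n)^{1-u/\ell}\,(\bar\Lambda^\ell)^{u/\ell}\le\max\{K/n,\ \bar\Lambda^\ell\}.$$

**(ii)** The function $\bar d^{\,u}\sigma(u)^{2u}$ is log-convex on $[1,2]$. On $[2,\infty)$ it equals $\big(\sum_{j\ge2}(\sqrt{\bar d}\,|\theta_j|)^u\big)^2$, which is non-increasing. Its maximum is therefore attained at $u=1$ or $u=2$.

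**Equation (3).** Let $m_\ell=\max_{j\ge2}j|\theta_j|^\ell$. The $|\theta_j|$ are non-increasing, so $m_\ell/2\le Z(\ell)\le m_\ell\log K$. Take $\ell$-th roots, and use $j^{1/\ell}=d^{\log_nj}$ and $(\log n)^{1/\ell}\to1$. ∎
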